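# Which indices of agreement extend to continuous fair ensemble scores?

Claude

*Autonomous unpublished manuscript*

**Abstract**: The absolute error has an ensemble version, the fair continuous ranked probability score. We ask whether the index of agreement has one. By this we mean a continuous score of finitely many independent members that rewards sampling from the true distribution and equals the agreement loss when the members coincide. We answer the question for non-constant series of any length $n\ge2$. Willmott's loss $L_W$ has no ensemble version, however many members are allowed. The norm ratio loss $L_{\mathrm{NR}_p}$ of Tyralis and Papacharalampous, $1\le p<\infty$, has one if and only if $p\le2$. In that range the score can be chosen strictly fair, bounded, and translation and scale invariant. The number of members in our construction depends on $n$ and $p$ and is not explicit. Two members do not suffice for $L_{\mathrm{NR}_2}$, but we give an explicit two-member score for a symmetric variant that equals $L_{\mathrm{NR}_2}$ whenever predicted and observed means agree.

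**Keywords**: ensemble forecasting; fair score; index of agreement; kernel score; proper scoring rule

## 1. Introduction

Environmental models are often run as ensembles, while many of the metrics used to judge them were designed for a single simulation. For the absolute error, the continuous ranked probability score (CRPS) connects the two settings [1]. It has a fair form, whose expectation is minimized by drawing the members from the distribution of the observation [2], and it reduces to the absolute error when the members coincide. Ensembles and deterministic models can thus be ranked on one scale.

We ask whether the same is possible for Willmott's [3] index of agreement. For predictions $z\in\mathbb R^n$ and observations $y\in\mathbb R^n$ with sample mean $\mu(y)$, one minus the index is

$$L_W(z,y):=\frac{\sum_i(z_i-y_i)^2}{\sum_i(|z_i-\mu(y)|+|y_i-\mu(y)|)^2}\tag{1.1}$$

Tyralis and Papacharalampous [4] analyzed this loss and proposed, on geometric grounds, the norm ratio losses

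$$L_{\mathrm{NR}_p}(z,y):=\frac{\|z-y\|_p^p}{(\|z-c_p(y)\mathbf 1\|_p+\|y-c_p(y)\mathbf 1\|_p)^p}\tag{1.2}$$

where $\mathbf 1$ is the all-ones vector and the $L_p$ mean $c_p(y)$ minimizes $\|y-b\mathbf 1\|_p$ over $b$. In their hydrologic experiments, $L_W$ and $L_{\mathrm{NR}_2}$ were almost indistinguishable.

That study concerns point predictions, as does later work on the Nash-Sutcliffe and Kling-Gupta losses ([5], [6]). To our knowledge, the ensemble question has not been considered. The usual route from a loss to a fair score, through a negative definite kernel, requires symmetry in $z$ and $y$. It is unavailable here because the benchmark in the denominator is computed from $y$. We obtain the following results for non-constant series, independent members and continuous scores:

(i) No fair score with finitely many members reduces to $L_W$. The same holds for the variants of Krause et al. [7] with exponent $p\ge2$, and for $L_{\mathrm{NR}_p}$ with $2<p<\infty$.

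(ii) For $1\le p\le2$, some strictly fair, bounded, translation and scale invariant score with finitely many members reduces to $L_{\mathrm{NR}_p}$. The result also covers the loss of Legates and McCabe Jr [8] with the mean or median as benchmark. The ensemble size is not explicit.

(iii) At least three members are needed for $L_{\mathrm{NR}_2}$, whereas a symmetric variant has an explicit two-member score.

Section 2 recalls fair scores and the earlier work closest to ours. Section 3 states the results, and Section 4 illustrates them with two exact examples. Sections 5 and 6 contain the discussion and conclusions. Appendix A fixes notation and Appendix B gives the proofs.

## 2. Theoretical background

Section 2.1 defines ensemble versions of a loss, Section 2.2 reviews known constructions, and Section 2.3 lists the losses under study. Throughout, $n\ge2$ and $\mathcal Y$ is the set of non-constant vectors in $\mathbb R^n$. The observation and each ensemble member are whole series in $\mathcal Y$.

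### 2.1 Fair ensemble scores

An $m$-member score is a real function $S(x_1,\dots,x_m;y)$ on $\mathcal Y^{m+1}$. For independent $X_1,\dots,X_m$ with distribution $P$, write

$$S(P,y):=\mathbb E\,S(X_1,\dots,X_m;y),\qquad S(P,Q):=\int S(P,y)\,dQ(y)\tag{2.1}$$

The score is *fair* [2] if $S(Q,Q)\le S(P,Q)$ for all $P,Q$. It is *strictly fair* if, in addition, equality forces $P=Q$. Averaging over sub-ensembles extends a fair score to any larger ensemble.

We call $S$ an *ensemble version* of a loss $L$ if it is continuous, fair and satisfies

$$S(z,\dots,z;y)=L(z,y),\qquad z,y\in\mathcal Y\tag{2.2}$$

Our negative results use fairness only for finitely supported distributions. Our positive results establish it for all Borel distributions on $\mathcal Y$.

### 2.2 Entropies and kernel scores

The entropy $H(P):=S(P,P)$ of a fair score is concave. Conversely, the tangents of a concave entropy define a proper scoring rule ([1], [9]). On finite outcome spaces, Frongillo et al. [10] showed that a proper rule can be estimated without bias from $m$ draws exactly when it is a polynomial of degree at most $m$ in $P$. Our question is therefore one of interpolation: is there a concave polynomial entropy on $\mathcal Y$ whose slopes at the point masses are given by $L$?

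Quadratic entropies give kernel scores [9]. Suppose that $k$ is bounded, continuous, symmetric and zero on the diagonal, and that $\iint k\,dh\,dh\le0$ for all finite signed measures $h$ of mass zero. Then

$$S_k(x_1,x_2;y):=\big(k(x_1,y)+k(x_2,y)-k(x_1,x_2)\big)/2\tag{2.3}$$

is an ensemble version of $k$. It is strictly fair if the inequality is strict for $h\ne0$.

A point loss also induces a proper rule by scoring the optimal point prediction under $P$ [11]. That rule uses $P$ itself and is generally not polynomial, so it does not answer the question.

### 2.3 The agreement loss functions

A *benchmark* is a Lipschitz function $c:\mathbb R^n\to\mathbb R$ with $c(\lambda y+b\mathbf 1)=\lambda c(y)+b$ for all real $\lambda,b$. The $L_p$ means are benchmarks, with the midpoint convention for the median. They are Lipschitz because they are nondecreasing in each coordinate and commute with translations. Put

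$$D(z,y):=\|z-c(y)\mathbf 1\|_p+\|y-c(y)\mathbf 1\|_p,\qquad L_{p,c}(z,y):=\|z-y\|_p^p/D(z,y)^p\tag{2.4}$$

Then $L_{\mathrm{NR}_p}=L_{p,c_p}$, and the Legates-McCabe loss $L_{\mathrm{LMC}}$ with benchmark $c$ is $L_{1,c}$. The loss $L_{\mathrm{KBB}}$ of [7] replaces both squares in eq. (1.1) by the power $p=1,2,\dots$. It equals $L_{1,\mu}$ for $p=1$ and $L_W$ for $p=2$.

## 3. Ensemble versions of the index of agreement

We treat the original index first, then the norm ratio losses, and finally two-member scores.

### 3.1 The original index of agreement

#### *3.1.1 A necessary condition*

For a loss that vanishes on the diagonal, consider the mixed difference

$$\square:=L(z',y')-L(z',y)-L(z,y')+L(z,y)\tag{3.1}$$

Proof B.1 shows that, if $L$ has an ensemble version, then

$$\square^2\le\big(L(z,z')+L(z',z)\big)\,\Theta(z,z',y,y')\tag{3.2}$$

for a continuous function $\Theta$ on $\mathcal Y^4$ that vanishes when $y=y'$.

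#### *3.1.2 Non-existence*

The loss $L_W$ is quadratic near $z=y$, but it has kinks where a predicted value crosses $\mu(y)$. These kinks move with the observations, and this violates eq. (3.2). For $p>2$, the losses are too flat near $z=y$ to satisfy it (see Proof B.2).

**Theorem 1.** *Let $n\ge2$ and $m\ge1$. No continuous fair $m$-member score on $\mathcal Y$ satisfies eq. (2.2) for $L_W$, for $L_{\mathrm{KBB}}$ with $p\ge2$, or for $L_{\mathrm{NR}_p}$ with $2<p<\infty$.*

### 3.2 The norm ratio loss functions

#### *3.2.1 Existence*

**Theorem 2.** *Let $n\ge2$ and $1\le p\le2$, and let $c$ be a benchmark. For some finite $m=m(n,p,c)$, the loss $L_{p,c}$ has an $m$-member ensemble version on $\mathcal Y$ that is bounded and strictly fair. The score is unchanged when the same map $x\mapsto\lambda x+b\mathbf 1$, $\lambda\ne0$, is applied to the members and the observation.*

Table 1 combines the two theorems.

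Table 1. Existence of a continuous fair score with finitely many members that reduces to the given loss.

| Loss | Exists | Does not exist |
|---|---|---|
| $L_W$ | | every $n\ge2$ |
| $L_{\mathrm{KBB}}$ | $p=1$ | $p=2,3,\dots$ |
| $L_{\mathrm{LMC}}$ | mean or median benchmark | |
| $L_{\mathrm{NR}_p}$ | $1\le p\le2$ | $2<p<\infty$ |

#### *3.2.2 Outline of the construction*

The entropy is built in four steps.

(i) For predictions in a compact set, we write the loss as a squared Hilbert distance times a smooth function of linear coordinates in that Hilbert space (Proof B.3). This step has no analogue for $L_W$.

(ii) We construct a polynomial that has the required slopes, up to a cutoff, and nonpositive second derivatives at point masses (Proof B.4).

(iii) We integrate it over all locations and scales. The result fails to be concave by at most a multiple of the ensemble spread (Proof B.5).

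(iv) Composition with a sharply bending concave polynomial removes this defect and preserves the slopes (Proof B.6).

The quadratic penalty in step (ii) is borrowed from augmented Lagrangian methods [12]. Step (iv) adapts the classical idea of concavification by a monotone transformation [13].

### 3.3 Scores with two members

The denominator of $L_{\mathrm{NR}_2}$ measures the path from $z$ to $y$ through the constant series $\mu(y)\mathbf 1$ [4]. Taking the shortest path through any constant series gives

$$L_{\mathrm{sym}}(z,y):=\frac{\|z-y\|_2^2}{\min_b(\|z-b\mathbf 1\|_2+\|y-b\mathbf 1\|_2)^2}=\frac{\|z-y\|_2^2/n}{(\mu(z)-\mu(y))^2+(\sigma(z)+\sigma(y))^2}\tag{3.3}$$

where $\sigma$ is the sample standard deviation with divisor $n$. Its square root is the triangular ratio metric of $\mathcal Y$, known from geometric function theory [14]. Other symmetric indices are compared in [15]. The next result is established in Proof B.7.

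**Theorem 3.** *Let $n\ge2$. On $\mathcal Y$ the following hold.*

*(i) Every ensemble version of $L_{\mathrm{NR}_2}$ has at least three members.*

*(ii) The score in eq. (2.3) is fair for $k=L_{\mathrm{sym}}$. For $k=L_{\mathrm{sym}}^{1/2}$ it is strictly fair and takes values in $[0,1]$. Both scores are translation and scale invariant.*

*(iii) If $\mu(z)=\mu(y)$, then $L_{\mathrm{sym}}=L_{\mathrm{NR}_2}$. For all $z\neq y$,*

$$0\le 1/L_{\mathrm{NR}_2}(z,y)-1/L_{\mathrm{sym}}(z,y)\le1\tag{3.4}$$

## 4. Applications

The examples show how two obvious ways of scoring an ensemble fail. In each, the observation is one of two series, the second with probability $\tau$. Each member equals the second series with a probability $u$ chosen by the forecaster.

### 4.1 Averaging the index over members

Take the series $(1,-1)$ and $(3,-3)$. Between them, $L_W$, $L_{\mathrm{NR}_2}$ and $L_{\mathrm{sym}}$ all equal $1/4$ in either order. The average member loss has expectation $(u+\tau-2u\tau)/4$, which is minimized by collapsing the ensemble onto the more likely series. The score $S_k$ with $k=L_{\mathrm{sym}}$ has expectation $((u-\tau)^2+\tau(1-\tau))/4$. Table 2 shows that the rankings are opposite.

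Table 2. Expected scores for $\tau=0.3$. Lower is better.

| Score | Honest ensemble, $u=0.3$ | Collapsed ensemble, $u=0$ |
|---|---|---|
| Average member loss | 0.1050 | **0.0750** |
| $S_k$ with $k=L_{\mathrm{sym}}$ | **0.0525** | 0.0750 |

### 4.2 Inserting the loss into the CRPS formula

Take the series $z=(5,-5)$ and $y=(21,3)$. Then

$$\ell_1:=L_{\mathrm{NR}_2}(z,y)=40/121,\qquad \ell_2:=L_{\mathrm{NR}_2}(y,z)=2/5\tag{4.1}$$

Using $k=L_{\mathrm{NR}_2}$ in eq. (2.3) gives the expected score

$$\ell_1(1-u)\tau+\ell_2u(1-\tau)-(\ell_1+\ell_2)u(1-u)/2\tag{4.2}$$

Its minimizer is $u=\max\{0,\tau-21/442\}$. The forecaster gains by understating the probability of the series with the higher values, and by omitting it altogether when it is rare.

## 5. Discussion

The preference of [4] for $L_{\mathrm{NR}_2}$ over $L_W$ rested mainly on geometry and on closed-form estimates. Theorems 1 and 2 add a decision-theoretic difference: only $L_{\mathrm{NR}_2}$ is the deterministic case of a continuous fair ensemble score. Element-wise absolute values are not the cause in themselves, since $L_{\mathrm{LMC}}$ contains them too. The obstruction comes from combining a moving kink with a quadratic minimum.

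Theorem 2 is an existence result. We have not estimated its ensemble size, which may be very large, and we do not claim that its score lies in $[0,1]$. For computation, Theorem 3 is the practical option. In the calibration experiments of [4], $L_{\mathrm{NR}_2}$ is below 0.058, so by eq. (3.4) $L_{\mathrm{sym}}$ would exceed it by less than 6.2%.

Several questions remain open. We do not know the smallest ensemble size for $L_{\mathrm{NR}_2}$. Our proof for $L_W$ uses continuity and does not exclude discontinuous scores. Dependent members and constant series are outside our setting.

## 6. Conclusions

We determined which of the losses in Table 1 extend to continuous fair scores of finitely many independent members, for non-constant series. Willmott's index does not. The norm ratio losses with finite $p\ge1$ do so exactly when $p\le2$, and the extension can be strictly fair while remaining bounded and translation and scale invariant. A symmetric variant of $L_{\mathrm{NR}_2}$ has a fair score that needs only two members.

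## Appendix A Notation

Here and in Proofs B.3–B.6, fix $n$, $p\in[1,2]$ and $c$, and write $L=L_{p,c}$. The positive constants $C,\kappa$ may change between occurrences. They never depend on the points or measures involved.

The variables $X,X',X_1,X_2,\dots,Y$ are independent with distribution $P$. The *spread* is $V=V(P):=\mathbb E\,L(X,X')$. The letter $h$ denotes a finite signed measure on $\mathcal Y$ of mass zero, and $f_h:=\int f\,dh$. Primes on a function of $P$ denote derivatives along $P+\varepsilon h$ at $\varepsilon=0$.

**Elementary bounds.** Since $c$ is Lipschitz and $c(0)=0$,

$$\|z-y\|_p\le D(z,y)\le C(\|z\|_p+\|y\|_p),\qquad D(z,y)\le D(y,z)+C\|z-y\|_p\tag{A.1}$$

In particular, $L\le1$ and $L(y,z)\le CL(z,y)$.

**Features.** Let $r(x):=(1+\|x\|_2^2)^{1/2}$. A *feature* is a bounded map $f$ from $\mathbb R^n$ to a separable real Hilbert space such that

$$\|f(x)-f(x')\|^2\le C\left(\frac{\|x-x'\|_p}{r(x)+r(x')}\right)^p\tag{A.2}$$

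By eq. (A.1), the right side is at most $CL(x,x')$ on $\mathcal Y$. It suffices to check eq. (A.2) when the ratio is small, and then $r$ varies by a bounded factor along the segment from $x$ to $x'$. Call a map on $\mathbb R$ *Hölder* if it is bounded and Hölder continuous with exponent $p/2$. The following are features:

(F1) Bounded locally Lipschitz functions with gradient $O(1/r)$, such as $r^{-p/2}$ or a Lipschitz function divided by $r$.

(F2) The map $\eta(c(x))/r(x)$, for any Hölder map $\eta$.

(F3) Finite direct sums, tensor products and squared norms of features.

**Polynomials.** A *polynomial* is a function $F(P)=\tilde F(\mathbb E\Phi(X))$, where $\Phi$ is a feature and $\tilde F$ is a continuous polynomial map into a Banach space. A real polynomial is the expectation of a bounded continuous function of finitely many members.

A function of $(P,y)$ is *tame* if it equals $F(P)\Phi(y)$, with $\Phi$ a feature and $F$ a polynomial whose values are bounded operators between Hilbert spaces. Sums of tame functions are tame. So is the product of a real tame function and any tame function, by taking tensor products. Integrating a tame function against $dP(y)$ gives a polynomial.

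**Averaging inequality.** Expand $\tilde F(\Phi(X))$ about $\mathbb E\Phi(X)$ and take expectations. The linear term vanishes, so

$$\|F(P)-\mathbb E\,F(\delta_X)\|\le C\operatorname{Var}\Phi\le CV\tag{A.3}$$

where $\operatorname{Var}\Phi:=\frac12\mathbb E\|\Phi(X)-\Phi(X')\|^2$. If $F$ also depends boundedly and linearly on $\Phi_h$, as a first derivative does, the bound acquires the factor $\|\Phi_h\|$. For a second derivative the factor is $\|\Phi_h\|^2$.

## Appendix B Proofs

**Proof B.1** (The necessary condition): Restrict attention to distributions on $\{z,z',y,y'\}$. Then $S(P,\cdot)$ is an ordinary polynomial in the probabilities. For $Q$ of full support, fairness makes $P\mapsto S(P,Q)$ stationary at $P=Q$. Hence the derivative of $H(P)=S(P,P)$ in a direction $\nu$ of mass zero is $\int S(P,\cdot)\,d\nu$. By continuity, this holds on the whole simplex.

As a minimum of linear functions, $H$ is concave. Therefore

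$$I_P(h,\nu):=-\partial_h\int S(P,\cdot)\,d\nu\tag{B.1}$$

is a symmetric positive semidefinite bilinear form. Take $h=\delta_{z'}-\delta_z$, $\nu=\delta_{y'}-\delta_y$ and $P_t=\delta_z+th$. By eq. (2.2),

$$\square=-\int_0^1I_{P_t}(h,\nu)\,dt,\qquad L(z,z')+L(z',z)=\int_0^1I_{P_t}(h,h)\,dt\tag{B.2}$$

The Cauchy-Schwarz inequality gives eq. (3.2) with $\Theta=\int_0^1I_{P_t}(\nu,\nu)\,dt$. This is a fixed linear combination of values of $S$ at tuples formed from $z,z',y,y'$, so it is continuous. It vanishes when $\nu=0$. ■

**Proof B.2** (Theorem 1): For $L_W$, choose $z,y\in\mathcal Y$ with $z_1=\mu(y)\ne y_1$ and $z_i\ne\mu(y)$ for $i\ge2$. An example is $z=(0,1,\dots,1)$, $y=(1,-1,0,\dots,0)$. Let $e_1$ be the first unit vector. For small $s,t$,

$$L_W(z+se_1,\,y+t\mathbf 1)=f(s,t,|s-t|)\tag{B.3}$$

where $f$ is smooth near the origin. Its third argument $u$ enters only through the denominator term $(u+|y_1-\mu(y)|)^2$. Since $z\ne y$, we have $\partial_3f(0)\ne0$.

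With $z'=z+te_1$, $y'=y+t\mathbf 1$ and $t\downarrow0$,

$$\square=f(t,t,0)-f(t,0,t)-f(0,t,t)+f(0,0,0)=-2t\,\partial_3f(0)+O(t^2)\tag{B.4}$$

However, $L_W(z,z')+L_W(z',z)=O(t^2)$ and $\Theta\to0$, so eq. (3.2) requires $\square=o(t)$. This contradiction settles $L_W$, which is also $L_{\mathrm{KBB}}$ for $p=2$.

Now let $p>2$, and let $L$ be $L_{\mathrm{KBB}}$ or $L_{\mathrm{NR}_p}$. Fix $y\in\mathcal Y$ and $y'=2y$. On the segment between them, $L(z,z')\le C\|z-z'\|_p^p$. By eq. (3.2), the function $z\mapsto L(z,y')-L(z,y)$ is Hölder continuous there with exponent $p/2>1$, hence constant. But it is positive at $y$ and negative at $y'$. ■

**Proof B.3** (Theorem 2, representation of the loss):

(i) Cutoffs

Choose smooth functions $a\not\equiv0$ and $\chi$ of $(\mu(x),\sigma(x))$, compactly supported in $\mathbb R\times(0,\infty)$, with $0\le\chi\le1$ and $\chi=1$ on the support of $a$. Regard them as smooth functions of $x\in\mathbb R^n$.

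Choose $R$ so that the open Euclidean ball of radius $R$ contains $\operatorname{supp}\chi$. Let $\hat x$ be the point of the closed ball nearest to $x$. Then $\hat x$ is a feature by (F1), and $a(\hat x)=a(x)$. Since $D(z,y)$ is at least $\|z-y\|_p$ and at least $\min_b\|z-b\mathbf 1\|_p$,

$$\kappa r(y)\le D(z,y)\le Cr(y),\qquad z\in\operatorname{supp}\chi\tag{B.5}$$

(ii) Linear coordinates

We use the classical Hilbert space embedding [16] with $\Pi(0)=0$ and $\|\Pi(x)-\Pi(x')\|^2=\|x-x'\|_p^p$. For $p=2$ it is the identity. For $p<2$ it is a constant multiple of

$$x\mapsto\big((e^{\mathrm i\xi x_i}-1)|\xi|^{-(1+p)/2}\big)_{i=1}^n\in L^2(d\xi)^n\tag{B.6}$$

Both $\Pi(\hat x)$ and $\Pi(x)r(x)^{-p/2}$ satisfy eq. (A.2) and are features.

Let $p<2$. Suppose that a real function $u(t)=\int\tilde u(\xi)e^{\mathrm i\xi t}d\xi$ satisfies $|\tilde u(\xi)|\le K(1+|\xi|)^{-1-p}$. Then

$$u(x_i-b)=u(-b)+\langle\Pi(x),\eta(b)\rangle\tag{B.7}$$

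Here the $i$th component of $\eta(b)$ is a constant multiple of $\overline{\tilde u(\xi)}e^{\mathrm i\xi b}|\xi|^{(1+p)/2}$, and the others vanish. The map $\eta$ is Hölder with constants $O(K)$, because $\int|e^{\mathrm i\xi t}-1|^2|\xi|^{-1-p}d\xi=C|t|^p$.

The Fourier bound holds for smooth compactly supported $u$. It also holds, up to a constant, if $u$ is continuous, supported in a fixed interval, and satisfies $|u^{(j)}(t)|\le K|t|^{p-j}$ for $t\ne0$ and $0\le j\le3$. To see this for $|\xi|\ge1$, split $u$ smoothly at $|t|\approx1/|\xi|$. Bound the inner part directly and integrate the outer part by parts three times.

For $p<2$, let $\varphi$ be compactly supported, smooth away from 0 and equal to $|t|^p$ on $[-4R,4R]$. For $p=2$, let $\varphi=0$. Define $T=(T_0,\dots,T_n)$ by

$$T_0(x,y):=\sum_i\varphi(\hat x_i-c(y)),\qquad T_i(x,y):=\hat x_i\quad(1\le i\le n)\tag{B.8}$$

Apply eq. (B.7) to $\varphi$, and to a smooth compactly supported function equal to $t$ on $[-R,R]$. This gives

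$$T_i(x,y)=T_i(0,y)+\langle\Pi(\hat x),\eta_i\rangle,\qquad 0\le i\le n\tag{B.9}$$

where $\eta_0$ is a Hölder function of $c(y)$ and the other $\eta_i$ are constant. For $p=2$, eq. (B.9) is immediate.

(iii) The denominator

There is a smooth function $A_0$ such that, for $z\in\operatorname{supp}\chi$ and $\theta:=\arctan c(y)$,

$$\|z-c(y)\mathbf 1\|_p-n^{1/p}(1+c(y)^2)^{1/2}=A_0(T(z,y),\theta)\tag{B.10}$$

Indeed, for $|c|\le3R$ the norm is bounded away from zero. It equals $T_0^{1/p}$ if $p<2$, and it is smooth in $(z,c)$ if $p=2$. For $|c|\ge2R$ the left side equals $|c|\big(\|\mathbf 1-z/c\|_p-n^{1/p}(1+c^{-2})^{1/2}\big)$. On each half-line this is smooth in $(z,1/c)$ up to $1/c=0$, because the bracket is smooth and vanishes there. A partition of unity in $\theta$ and cutoffs give $A_0$.

By (F1), the function

$$s(y):=\big(n^{1/p}(1+c(y)^2)^{1/2}+\|y-c(y)\mathbf 1\|_p\big)/r(y)$$

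is a feature, and $D/r=s+A_0/r$. Let $\psi$ be smooth on $\mathbb R$ with $\psi(u)=u^{-p}$ for $u\ge\kappa$, where $\kappa$ is from eq. (B.5). For $t\in\mathbb R^{n+1}$ put

$$\Gamma(t,y):=\psi\big(s+A_0(t,\theta)/r\big)=\psi(s)+r^{-1}A_1(t,\theta,s,1/r)\tag{B.11}$$

The function $A_1$ is smooth by Taylor's formula. For $z\in\operatorname{supp}\chi$ we obtain

$$L(z,y)=\Gamma(T(z,y),y)\,\frac{\|\Pi(y)-\Pi(z)\|^2}{r(y)^p},\qquad\Gamma(T(z,y),y)\ge\kappa\tag{B.12}$$

(iv) Tameness

Write $T^l:=T(X_l,y)$. We claim that, for smooth $A$ and Hölder $\eta$, the functions

$$\mathbb E\,A(\hat X_1,\hat X_2,\hat X_3,s)\qquad\text{and}\qquad r^{-1}\eta(c(y))\,\mathbb E\,A(T^1,T^2,T^3,\theta,s,1/r)\tag{B.13}$$

are tame. All arguments are bounded, so we may take $A$ periodic and expand it in a Fourier series with rapidly decreasing coefficients.

For $p<2$ and a frequency $k$, eq. (B.7) applies to the real and imaginary parts of $e^{\mathrm ik\varphi}-1$ with $K=C(1+|k|)^3$. Hence $e^{\mathrm ikT_0(x,y)}$ is the pairing of the feature $(1,\Pi(\hat x))^{\otimes n}$ with a Hölder function of $c(y)$. For $p=2$ this exponential equals 1. Exponentials of $\theta$ are Hölder in $c(y)$, and exponentials of $\hat x_i$, $s$ and $1/r$ are features.

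In the second expression of eq. (B.13), collect all Hölder factors of a Fourier term into one tensor product. By (F2), the single factor $r^{-1}$ turns it into a feature. Thus every Fourier term of either expression is tame, with uniformly bounded degree and with constants growing polynomially in the frequency.

Weight the features of each term by a large negative power of one plus the size of its frequency, and take their direct sum. The result is a feature. The rapidly decreasing coefficients absorb the inverse weights, so the sum of the series is tame. ■

**Proof B.4** (Theorem 2, a local polynomial): We construct a real polynomial $\beta$ such that, for all $z\in\mathcal Y$ and all $h$,

$$\beta(\delta_z)=0,\qquad\beta'(\delta_z)=a(z)^2\int L(z,y)\,dh(y),\qquad\beta''(\delta_z)\le0\tag{B.14}$$

(i) Definitions

Let $g(t,y):=a(t_1,\dots,t_n)^2\,\Gamma(t,y)$ and

$$G(P,y):=\mathbb E\Big[g(T^1,y)-\int_0^1\nabla_tg\big(T^3+u(T^1-T^3),y\big)\cdot(T^1-T^2)\,du\Big]\tag{B.15}$$

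Put $t=T(z,y)$ and $t'=T(x,y)$. Set one member equal to $x$ and the other two equal to $z$. If $x$ is the first or third member, the bracket equals $g(t,y)$. If it is the second, the bracket equals $g(t,y)+\nabla_tg(t,y)\cdot(t'-t)$. With $\zeta:=\int\Pi(\hat x)\,dh(x)$, eq. (B.9) therefore gives

$$G(\delta_z+\varepsilon h,y)=a(z)g_1(z,y)+\varepsilon\,a(z)\langle\Lambda(z,y),\zeta\rangle+O(\varepsilon^2)\tag{B.16}$$

Here $g_1:=a\Gamma$ and $\Lambda:=\sum_{i=0}^n(2\Gamma\,\partial_ia+a\,\partial_i\Gamma)\eta_i$, both evaluated at $T(z,y)$. By eqs. (B.11) and (B.13), the functions $G(P,y)$, $\mathbb E\,g_1(X,y)$ and $\mathbb E\,\Lambda(X,y)$ are tame. For the last one, note that the coefficient of $\eta_0$ carries the factor $r^{-1}$.

Put $q:=\mathbb E\chi(X)$, $\omega(q):=3q^2-2q^3$ and

$$e(P,y):=r(y)^{-p/2}\big(\Pi(y)-\mathbb E\,\Pi(\hat X)\big)\tag{B.17}$$

Both $e$ and, by expanding the square, $\|e\|^2$ are tame. Define the polynomials

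$$\beta_0(P):=\mathbb E\big[G(P,Y)\|e(P,Y)\|^2\big]\tag{B.18}$$

$$W(P):=\mathbb E\big[\Lambda(X,Y)\|e(P,Y)\|^2-2g_1(X,Y)r(Y)^{-p/2}e(P,Y)\big]\tag{B.19}$$

$$\beta:=\omega(q)\beta_0-C_0\|W\|^2\tag{B.20}$$

with $C_0$ to be chosen. The polynomial $W$ vanishes at every $\delta_z$. For $z$ in the closed ball this is because $e(\delta_z,z)=0$. For other $z$ it is because $a$ vanishes near $\hat z$.

(ii) Point masses with $a(z)\ne0$

Let $P=\delta_z+\varepsilon h$ and $e_0(y):=e(\delta_z,y)$. Then $e(P,y)=e_0(y)-\varepsilon r(y)^{-p/2}\zeta$ and $e_0(z)=0$. Also $\omega(q)=1+O(\varepsilon^2)$, because $\omega'(1)=0$.

By eqs. (B.12) and (B.16), $\omega(q)\beta_0$ has no constant term, and its linear coefficient is the one required in eq. (B.14). Put $\gamma:=\Gamma(T(z,z),z)r(z)^{-p}\ge\kappa$. The quadratic coefficient is

$$a(z)^2\gamma\|\zeta\|^2+a(z)\Big\langle\int\big(\Lambda(z,\cdot)\|e_0\|^2-2g_1(z,\cdot)r^{-p/2}e_0\big)\,dh,\ \zeta\Big\rangle\tag{B.21}$$

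Differentiating eq. (B.19) shows that the integral equals $W'(\delta_z)-2a(z)\gamma\zeta$. Hence the coefficient equals

$$-\gamma\|a(z)\zeta\|^2+\langle W'(\delta_z),a(z)\zeta\rangle\le\|W'(\delta_z)\|^2/(4\kappa)\tag{B.22}$$

Taking $C_0=1/(4\kappa)$ gives eq. (B.14) at these points.

(iii) Point masses with $a(z)=0$

Here $G=O(\varepsilon^2)$. If $z$ is in the closed ball, then $e_0(z)=0$ and $\beta_0=O(\varepsilon^3)$. Otherwise $\chi(z)=0$ and $\omega(q)=O(\varepsilon^2)$. In both cases $\beta=-C_0\varepsilon^2\|W'(\delta_z)\|^2+O(\varepsilon^3)$, which gives eq. (B.14). ■

**Proof B.5** (Theorem 2, integration over locations and scales):

(i) One feature

Let $\Phi$ be the direct sum of the features used above, including $\chi$ and $\Pi(\hat x)$, and of the monomials $2^{-|j|}(x/r(x))^j$ over all multi-indices $j$. Moments determine a finite signed measure on a bounded set, and $x/r(x)$ is injective, so $\Phi_h=0$ implies $h=0$. Append the coordinate $(K^2-\|\Phi\|^2)^{1/2}$ for a large $K$ and divide by $K$. We may then assume $\|\Phi\|\equiv1$. Put $M:=\mathbb E\Phi(X)$.

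By eq. (B.14), both $\beta$ and $(1-q)\beta'$ vanish at all point masses, and $\beta''\le0$ there. Eq. (A.3) yields

$$|\beta|\le CV,\qquad|(1-q)\beta'|\le CV\|\Phi_h\|,\qquad\beta''\le CV\|\Phi_h\|^2\tag{B.23}$$

Let $B:=\omega(q)\beta$. Since $0\le\omega(q)\le3q^2$ and $\omega'(q)=6q(1-q)$,

$$B''=\omega\beta''+2\omega'\chi_h\beta'+\omega''\chi_h^2\beta\le CV\big(\chi_h^2+q^2\|\Phi_h\|^2\big)\tag{B.24}$$

(ii) Integration

For $v=(b,\lambda)\in\mathbb R\times(0,\infty)$, put $x_v:=(x-b\mathbf 1)/\lambda$ and $dv:=db\,d\lambda/\lambda^2$. For a nonnegative function $f$ of $(\mu,\sigma)$, a change of variables gives

$$\int f(x_v)\,dv=\iint f(\mu,\sigma)\,\frac{d\mu\,d\sigma}{\sigma}\tag{B.25}$$

which does not depend on $x\in\mathcal Y$. We take $a$ normalized so that $\int a(x_v)^2dv=1$.

Inside an integral over $v$, all quantities are computed for the images of $P$ and $h$ under $x\mapsto x_v$. These maps preserve $L$ and $V$. By eq. (B.25), $\int q\,dv$ is a positive finite constant, so $\int q^2dv\le C$. Define

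$$F_0(P):=\int B\,dv,\qquad H_0(P):=\int\big(10\operatorname{Var}\chi+q^2\operatorname{Var}\Phi\big)dv\tag{B.26}$$

$$N_P(h):=\int\big(\chi_h^2+q^2\|\Phi_h\|^2\big)dv\tag{B.27}$$

Then $0<N_P(h)<\infty$ for $h\ne0$.

Expand the integrands in eq. (B.26) as expectations over members. Every term is bounded and contains a factor $\chi(x_v)$ for some member $x$. This factor confines $v$ to a set of fixed measure, and to a compact set locally uniformly in $x$. Hence $F_0$ and $H_0$ are expectations of bounded continuous functions of finitely many members, and we may differentiate under the integral. These functions are invariant under common translations and positive scalings, because the induced maps of $v$ preserve $dv$.

Eqs. (B.14) and (B.24) now give

$$F_0(\delta_z)=0,\qquad F_0'(\delta_z)=\int L(z,y)\,dh(y),\qquad F_0''\le CV\,N_P(h)\tag{B.28}$$

(iii) Properties of $H_0$

We show that

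$$H_0''\le-N_P(h),\qquad(H_0')^2\le CN_P(h),\qquad\kappa V\le H_0\le CV\tag{B.29}$$

Since $\operatorname{Var}\Phi=1-\|M\|^2$, eq. (B.25) shows that $H_0$ is a constant minus $\int q^2(9+\|M\|^2)\,dv$. The second derivative of this integrand is at least

$$18\chi_h^2-8q|\chi_h|\|\Phi_h\|+2q^2\|\Phi_h\|^2\ge2\chi_h^2+q^2\|\Phi_h\|^2\tag{B.30}$$

Its first derivative is at most $Cq(|\chi_h|+q\|\Phi_h\|)$ in absolute value. The first two claims follow, the second by the Cauchy-Schwarz inequality.

For the upper bound on $H_0$, note that $(\chi(x_v)-\chi(x'_v))^2\le CL(x,x')$, and that the left side vanishes outside a set of $v$ of bounded measure. Also $\operatorname{Var}\Phi\le CV$.

For the lower bound, the identity $\chi\Phi-qM=(\chi-q)\Phi+q(\Phi-M)$ gives $H_0\ge\frac12\int\operatorname{Var}(\chi\Phi)\,dv$. For $z\in\operatorname{supp}a$ we have $\chi(z)=1$, and

$$\|\Phi(z)-\chi(y)\Phi(y)\|^2\ge\tfrac14\|\Phi(z)-\Phi(y)\|^2\ge\kappa L(z,y)\tag{B.31}$$

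The first inequality holds because $\|\Phi\|\equiv1$. The second uses the component $\chi$ of $\Phi$ when $\chi(y)=0$, and the component $\Pi(\hat x)$ with eq. (B.5) otherwise. Integrate over the $v$ with $X_v\in\operatorname{supp}a$, a set of fixed positive measure, to obtain $H_0\ge\kappa V$.

(iv) A lower bound for $F_0$

We show that

$$F_0\ge\kappa V-CV^2\tag{B.32}$$

Let $\mathcal E:=\mathbb E\|e(P,Y)\|^2$. Both $q\mathcal E$ and $W$ vanish at all point masses, so they are $O(V)$ by eq. (A.3). The same inequality and eq. (B.12) give $G(P,y)\ge\kappa\,\mathbb E\,a(X)^2-CV$, uniformly in $y$. Thus

$$B\ge\kappa\,\omega(q)^2\,\mathbb E[a(X)^2]\,\mathcal E-Cq^2V^2\tag{B.33}$$

In particular $F_0\ge-CV^2$, so it is enough to prove eq. (B.32) for small $V$.

Choose $z$ with $\mathbb E\,L(z,Y)\le V$. The values of $v$ with $a(z_v)^2\ge\frac12\max a^2$ form a set of fixed positive measure. Fix such a $v$ and work in its coordinates. Since $\chi$ and $a^2$ are features,

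$$q\ge1-C\sqrt V,\qquad\mathbb E\,a(X)^2\ge\tfrac12\max a^2-C\sqrt V,\qquad P(\chi=0)\le CV\tag{B.34}$$

If $x\in\operatorname{supp}\chi$, then eq. (B.5), together with $r(x)\le C$ and $r(x')\ge1$, gives

$$L(x,x')\le C\|\Pi(x)-\Pi(x')\|^2/r(x')^p\le C\big(\|e(P,x)\|^2+\|e(P,x')\|^2\big)\tag{B.35}$$

By eq. (A.1), the final bound also holds for $L(x',x)$. Pairs with neither point in $\operatorname{supp}\chi$ have probability at most $CV^2$. Hence $V\le C\mathcal E+CV^2$.

For small $V$, the first term in eq. (B.33) is therefore at least $\kappa V$ on this set of $v$, and it is nonnegative elsewhere. Integration proves eq. (B.32). ■

**Proof B.6** (Theorem 2, concavification): By eqs. (B.29) and (B.32), the function $F:=F_0+C_1H_0^3$ satisfies $F\ge\kappa V$ if $C_1$ is large enough. Moreover,

$$(H_0^3)''\le6H_0(H_0')^2\le CV\,N_P(h)\tag{B.36}$$

Thus $F''\le C_2V\,N_P(h)$ for some $C_2$. At point masses, $F$ has the same values and slopes as $F_0$.

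Choose $\alpha>0$ so small that $U:=F-\alpha H_0\ge\kappa_1V$ with $\kappa_1>0$, and choose $\bar U>\sup U$. For an integer $J\ge2$, put

$$H:=\alpha H_0+\frac{\bar U}{J}\Big(1-(1-U/\bar U)^J\Big),\qquad w:=(1-U/\bar U)^{J-1}\in(0,1]\tag{B.37}$$

At point masses $U=0$ and $w=1$, so

$$H(\delta_z)=0,\qquad H'(\delta_z)=F'(\delta_z)=\int L(z,y)\,dh(y)\tag{B.38}$$

The second term of $H$ is a concave function of $U$ with derivative $w$. Therefore

$$H''\le\alpha(1-w)H_0''+wF''\le-\big(\alpha(1-w)-C_2wV\big)N_P(h)\tag{B.39}$$

Bernoulli's inequality gives $1/w\ge1+(J-1)U/\bar U$, so $1-w\ge w(J-1)\kappa_1V/\bar U$. Choose $J$ with $\alpha(J-1)\kappa_1/\bar U\ge C_2+1$. Then

$$H''\le-w\,V\,N_P(h)\tag{B.40}$$

The right side is negative unless $h=0$ or $P$ is a point mass. No interior point of a segment between distinct distributions is a point mass, so $H$ is strictly concave.

Since $H$ is an ordinary polynomial in $F_0$ and $H_0$, we can write $H(P)=\mathbb E\,\mathcal K(X_1,\dots,X_m)$ for some finite $m$. The function $\mathcal K$ can be taken bounded, continuous, symmetric and invariant under common translations and positive scalings. Average it with $\mathcal K(-x_1,\dots,-x_m)$. This adds invariance under a change of sign and preserves strict concavity. It also preserves eq. (B.38), because $L(-z,-y)=L(z,y)$.

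Finally, define

$$S(x_1,\dots,x_m;y):=\sum_{l=1}^m\mathcal K(x_1,\dots,x_{l-1},y,x_{l+1},\dots,x_m)-(m-1)\,\mathcal K(x_1,\dots,x_m)\tag{B.41}$$

Then $S(P,Q)=H(P)+H'(P)$, with the derivative taken in the direction $Q-P$. Strict concavity gives $S(P,Q)>H(Q)=S(Q,Q)$ for $P\ne Q$. Eq. (B.38) with $h=\delta_y-\delta_z$ gives eq. (2.2). ■

**Proof B.7** (Theorem 3): Write $\mu_z,\sigma_z$ for $\mu(z),\sigma(z)$, and $\Delta:=\mu_z-\mu_y$.

(i) Suppose that $m\le2$, and consider $P_t=(1-t)\delta_z+t\delta_y$. The entropy $H(t)$ has degree at most 3. By Proof B.1, $S(P_t,y)=H(t)+(1-t)H'(t)$, whose cubic coefficient is $-2$ times that of $H$. But $S(P_t,y)$ has degree at most 2, so $H$ has degree at most 2 as well.

Since $H(0)=H(1)=0$, we obtain $L(z,y)=H'(0)=-H'(1)=L(y,z)$. As in eq. (4.1), $L_{\mathrm{NR}_2}$ violates this for any series with $\sigma_z=5$, $\sigma_y=9$ and $|\Delta|=12$.

(ii) We have $\|z-b\mathbf 1\|_2^2=n((\mu_z-b)^2+\sigma_z^2)$. Reflecting the point $(\mu_y,\sigma_y)$ in the horizontal axis gives the minimum in eq. (3.3). With $\operatorname{cov}$ the sample covariance,

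$$k_0(z,y):=1-L_{\mathrm{sym}}(z,y)=2\big(\sigma_z\sigma_y+\operatorname{cov}(z,y)\big)\left|\int_0^\infty e^{\mathrm it\Delta-t(\sigma_z+\sigma_y)}dt\right|^2\tag{B.42}$$

The first factor, the integral and its complex conjugate are positive semidefinite kernels. By the Schur product theorem, so is $k_0$. Hence $k_0(z,y)=\langle\Psi(z),\Psi(y)\rangle$ for unit vectors $\Psi$ in a separable Hilbert space, and $L_{\mathrm{sym}}=\frac12\|\Psi(z)-\Psi(y)\|^2$. This proves fairness for $k=L_{\mathrm{sym}}$. It also shows that $\Psi$ is continuous and injective.

Next, $L_{\mathrm{sym}}^{1/2}=1-\sum_{j\ge1}\alpha_jk_0^j$, with binomial coefficients $\alpha_j>0$ that sum to 1. For $h$ of mass zero,

$$\iint L_{\mathrm{sym}}^{1/2}\,dh\,dh=-\sum_{j\ge1}\alpha_j\Big\|\int\Psi^{\otimes j}dh\Big\|^2\le0\tag{B.43}$$

If equality holds, all moments of the image of $h$ under $\Psi$ vanish. So does its characteristic functional, and the image is zero. Since $\Psi$ is continuous and injective, $h$ vanishes on all compact sets, so $h=0$.

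The score takes values in $[0,1]$ because $L_{\mathrm{sym}}^{1/2}$ is a metric bounded by 1. Invariance follows from eq. (3.3).

(iii) Put $\varrho:=(\sigma_z^2+\Delta^2)^{1/2}$. Divided by $n$, the denominators of $L_{\mathrm{NR}_2}$ and $L_{\mathrm{sym}}$ differ by

$$(\varrho+\sigma_y)^2-\Delta^2-(\sigma_z+\sigma_y)^2=2\sigma_y(\varrho-\sigma_z)\ge0\tag{B.44}$$

This vanishes when $\Delta=0$. Their common numerator satisfies

$$\|z-y\|_2^2/n\ge\varrho^2+\sigma_y^2-2\sigma_z\sigma_y\ge2\sigma_y(\varrho-\sigma_z)\tag{B.45}$$

Dividing eq. (B.44) by $\|z-y\|_2^2/n$ gives eq. (3.4). ■

## References

[1] Gneiting T, Raftery AE (2007) Strictly proper scoring rules, prediction, and estimation. Journal of the American Statistical Association 102(477):359–378.

[2] Ferro CAT (2014) Fair scores for ensemble forecasts. Quarterly Journal of the Royal Meteorological Society 140(683):1917–1923.

[3] Willmott CJ (1981) On the validation of models. Physical Geography 2(2):184–194.

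[4] Tyralis H, Papacharalampous G (2025) Loss functions arising from the index of agreement. arXiv:2510.14714.

[5] Tyralis H, Papacharalampous G (2026) Learning with the Nash-Sutcliffe loss. arXiv:2603.00968.

[6] Tyralis H, Papacharalampous G (2026) Kling-Gupta linear regression. arXiv:2606.09391.

[7] Krause P, Boyle DP, Bäse F (2005) Comparison of different efficiency criteria for hydrological model assessment. Advances in Geosciences 5:89–97.

[8] Legates DR, McCabe Jr GJ (1999) Evaluating the use of "goodness-of-fit" measures in hydrologic and hydroclimatic model validation. Water Resources Research 35(1):233–241.

[9] Waghmare K, Ziegel J (2025) Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

[10] Frongillo R, Kimpara D, Waggoner B (2022) Proper losses for discrete generative models. arXiv:2211.03761.

[11] Gneiting T (2011) Making and evaluating point forecasts. Journal of the American Statistical Association 106(494):746–762.

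[12] Hestenes MR (1969) Multiplier and gradient methods. Journal of Optimization Theory and Applications 4:303–320.

[13] Fenchel W (1953) Convex Cones, Sets and Functions. Lecture notes, Princeton University.

[14] Chen J, Hariri P, Klén R, Vuorinen M (2015) Lipschitz conditions, triangular ratio metric, and quasiconformal maps. Annales Academiae Scientiarum Fennicae Mathematica 40:683–709.

[15] Duveiller G, Fasbender D, Meroni M (2016) Revisiting the concept of a symmetric index of agreement for continuous datasets. Scientific Reports 6:19401.

[16] Schoenberg IJ (1938) Metric spaces and positive definite functions. Transactions of the American Mathematical Society 44(3):522–536.
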